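# A Short Proof of the Convexification Theorem for Two-Stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bansal and Mehrotra showed that, in a two-stage stochastic program with finitely many scenarios, replacing every second stage feasible set by its convex hull does not change the convex hull of the extensive formulation. We prove this theorem in full generality from one identity, which writes a point of the relaxation as the mean of a step function with feasible values. The proof uses no auxiliary lemma, optimization problem, or induction over scenarios. For completeness, we also prove the converse at extreme first stage points when the second stage sets are non-empty. We then treat disjunctive second stages, up to closure, when all first stage solutions are vertices of their linear relaxation and all terms of the disjunction are feasible.

## 1. Introduction

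Let $\Omega$ be a finite set of scenarios with probabilities $p_\omega$. The extensive formulation of a two-stage stochastic program (TSSP) is

$$
\min\Big\{c^Tx+\sum_{\omega\in\Omega}p_\omega\, g(\omega)^Ty(\omega) : (x,y)\in\mathcal P\Big\},
$$

where $y=(y(\omega))_{\omega\in\Omega}$ and

$$
\begin{aligned}
X&:=\{x\in\mathcal X: Ax\ge b\},\\
\mathcal K(\omega,x)&:=\{y(\omega)\in\mathcal Y(\omega,x): W(\omega)y(\omega)\ge r(\omega)-T(\omega)x\},\\
\mathcal P&:=\{(x,y): x\in X,\ y(\omega)\in\mathcal K(\omega,x)\text{ for all }\omega\in\Omega\}.
\end{aligned}
$$

The sets $\mathcal X\subseteq\mathbb R^p$ and $\mathcal Y(\omega,x)\subseteq\mathbb R^q$ are arbitrary. They may encode integrality, semi-continuity, or disjunctions.

The main structural result of Bansal and Mehrotra [4, Theorem 3] says when the restrictions $\mathcal Y(\omega,x)$ can be dropped. If linear inequalities, possibly with auxiliary variables, describe $\operatorname{conv}(\mathcal K(\omega,x))$ for every scenario and every $x\in X$, then using them in place of these restrictions preserves $\operatorname{conv}(\mathcal P)$. This approach originates in a staffing model of Kim and Mehrotra [11], and Bansal et al. [3] developed it for mixed integer programs. Bansal and Zhang [6] carried it over to conic mixed integer programs.

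The proof in [4] first convexifies one scenario, by comparing the optimal solutions of three optimization problems for every linear objective. It then inducts over the scenarios. As we recall it, the argument in [6] handles one scenario by a convex combination instead, and keeps the induction. We have not been able to consult the full texts of [3, 5, 6], so that comparison is from memory. Eisenbrand and Rothvoss [9, proof of Theorem 8] give a short related argument for pure integer recourse: an optimal extreme point of the relaxation is extreme in each second stage hull, and hence integral. That argument needs an optimal extreme point and does not establish equality of convex hulls for general sets.

Our proof holds $x$ fixed and treats all scenarios at once. Its ingredients are not new. It amounts to the classical fact that the convex hull of a Cartesian product is the product of the convex hulls, and it proves that fact along the way. Encoding convex combinations by step functions on $[0,1)$ is the inverse transform construction from probability. It also underlies Zuckerberg's method for convex hull proofs [13], as developed by Gupte et al. [10] and by Bärmann and Schneider [7]. Our contribution is the observation that this device alone proves the whole theorem.

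**Organization of this paper:** Section 2.1 contains the theorem and its complete proof. Section 2.2 gives a partial converse. Section 3 applies the theorem to disjunctive programs and records two corrections to [4]. Section 4 concludes.

## 2. Convexifying all scenarios at once

Given matrices $N_1(\omega),N_2(\omega),N_3(\omega)$ and vectors $d(\omega)$, define, as in [4],

$$
\begin{aligned}
\mathcal K_{\rm tight}(\omega,x):=\{(y(\omega),u(\omega)):\ &W(\omega)y(\omega)\ge r(\omega)-T(\omega)x,\\
&N_2(\omega)y(\omega)+N_3(\omega)u(\omega)\ge d(\omega)-N_1(\omega)x\},\\
\mathcal P_{\rm tight}:=\{(x,y,u):\ &x\in X,\ (y(\omega),u(\omega))\in\mathcal K_{\rm tight}(\omega,x)\text{ for all }\omega\in\Omega\}.
\end{aligned}
$$

Write $\mathcal R:=\operatorname{Proj}_{x,y}(\mathcal P_{\rm tight})$. Each $u(\omega)$ occurs only in the constraints of its own scenario, so

$$
\mathcal R=\{(x,y): x\in X,\ y(\omega)\in\operatorname{Proj}_y(\mathcal K_{\rm tight}(\omega,x))\text{ for all }\omega\in\Omega\}.\tag{1}
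$$

### 2.1 Sufficiency of tight second stage formulations

In [4], the symbol $\mathcal P_{\rm hull}$ denotes a formulation with the same convex hull as $\mathcal P$. The conclusion stated there, $\mathcal P_{\rm hull}=\operatorname{Proj}_{x,y}(\mathcal P_{\rm tight})$, therefore means $\operatorname{conv}(\mathcal R)=\operatorname{conv}(\mathcal P)$.

**Theorem 1** ([4, Theorem 3]). *Suppose that $\operatorname{Proj}_y(\mathcal K_{\rm tight}(\omega,x))=\operatorname{conv}(\mathcal K(\omega,x))$ for all $(\omega,x)\in\Omega\times X$. Then $\mathcal P\subseteq\mathcal R\subseteq\operatorname{conv}(\mathcal P)$, and hence $\operatorname{conv}(\mathcal R)=\operatorname{conv}(\mathcal P)$.*

**Proof.** The inclusion $\mathcal P\subseteq\mathcal R$ is immediate from (1). Let $(x,y)\in\mathcal R$. Each $y(\omega)$ is a convex combination of finitely many points of $\mathcal K(\omega,x)$. Cut $[0,1)$ into intervals whose lengths are the weights, and let $f_\omega$ take the corresponding point as its value on each interval. Then

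$$
(x,y)=\int_0^1\big(x,\,(f_\omega(t))_{\omega\in\Omega}\big)\,dt.\tag{2}
$$

The integrand takes its values in $\mathcal P$, and it is a step function because $\Omega$ is finite. So (2) is a convex combination of points of $\mathcal P$. ∎

**Remark 1.** The case $|\Omega|=1$ is Theorem 1 of [4]. If only some scenarios are convexified, as in Lemma 1 of [4], take $f_\omega$ constant for the others.

**Remark 2.** The proof needs none of the standing assumptions (i)–(iv) of [4], nor any boundedness or closedness. An argument through linear objectives must deal with optima that are not attained, and equality of optimal values identifies only the closed convex hulls. Neither issue arises in (2).

The identity also recovers an optimal solution. Take the intervals in the proof to be of the form $[s,s')$.

**Corollary 1.** *Under the hypothesis of Theorem 1, every linear objective has the same infimum over $\mathcal R$ as over $\mathcal P$. If $(x,y)$ is optimal over $\mathcal R$, then every value of the integrand in (2) is optimal over $\mathcal P$.*

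**Proof.** The first claim follows from $\mathcal P\subseteq\mathcal R\subseteq\operatorname{conv}(\mathcal P)$. For the second, the objective values along the integrand are at least the optimum, each is taken on a set of positive length, and their mean is the optimum. ∎

### 2.2 Necessity at extreme first stage points

The next statement is Theorem 2 of [4], written for any finite number of scenarios.

**Theorem 2.** *Suppose that $\mathcal K(\omega,x)\neq\emptyset$ for all $(\omega,x)\in\Omega\times X$ and that $\operatorname{conv}(\mathcal R)=\operatorname{conv}(\mathcal P)$. Then*

$$
\operatorname{conv}(\mathcal K(\omega,x))\subseteq\operatorname{Proj}_y(\mathcal K_{\rm tight}(\omega,x))\quad\text{for all }(\omega,x)\in\Omega\times X,
$$

*with equality whenever $x$ is an extreme point of $\operatorname{conv}(X)$.*

**Proof.** Deleting the condition $x\in X$ from (1) gives a convex set. It contains $\mathcal R$, and therefore $\operatorname{conv}(\mathcal R)\supseteq\mathcal P$. For $x\in X$, any point of $\mathcal K(\omega,x)$ extends to a point $(x,y)\in\mathcal P$, so it lies in the convex set $\operatorname{Proj}_y(\mathcal K_{\rm tight}(\omega,x))$. This proves the inclusion.

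Now let $x$ be extreme. All the projections are non-empty, so any $y(\omega)\in\operatorname{Proj}_y(\mathcal K_{\rm tight}(\omega,x))$ extends to a point $(x,y)\in\mathcal R\subseteq\operatorname{conv}(\mathcal P)$. Write $(x,y)$ as a convex combination, with positive weights, of points $(x^i,y^i)\in\mathcal P$. Extremality forces $x^i=x$ for all $i$, so $y(\omega)\in\operatorname{conv}(\mathcal K(\omega,x))$. ∎

In particular, if $X\subseteq\{0,1\}^p$ and the second stage sets are non-empty, the hypothesis of Theorem 1 is both necessary and sufficient.

## 3. Application to disjunctive second stages

Let $H$ be finite and let $\mathcal K(\omega,x)=\bigcup_{h\in H}\mathcal K^h(\omega,x)$, where

$$
\mathcal K^h(\omega,x):=\{y(\omega)\in\mathbb R^q_+: W^h(\omega)y(\omega)\ge r^h(\omega)-T^h(\omega)x\}.
$$

In this section, $\mathcal K_{\rm tight}(\omega,x)$ is the set of solutions $(y(\omega),\xi)$ of the following system, where $h$ ranges over $H$ and the dependence of $\xi$ on $\omega$ is suppressed:

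$$
\begin{gathered}
\sum_h\xi_1^h=y(\omega),\qquad \sum_h\xi_2^h=x,\qquad \sum_h\xi_0^h=1,\\
W^h(\omega)\xi_1^h+T^h(\omega)\xi_2^h\ge r^h(\omega)\xi_0^h,\qquad \xi_1^h\ge0,\qquad \xi_0^h\ge0,
\end{gathered}\tag{3}
$$

$$
A\xi_2^h\ge b\,\xi_0^h.\tag{4}
$$

We use the following theorem of Balas [1]. For finitely many non-empty polyhedra $\{z:E^hz\ge e^h\}$, the closed convex hull of their union is

$$
\Big\{\sum_h\zeta^h: E^h\zeta^h\ge e^h\zeta_0^h,\ \zeta_0^h\ge0,\ \sum_h\zeta_0^h=1\Big\}.
$$

The next result is a corrected form of Theorems 8 and 9 of [4]. Its assumption on $X$ holds for the super-facial sets considered there. The vertex argument in its proof is standard in lift-and-project theory [2].

**Theorem 3.** *Suppose that every $x\in X$ is a vertex of $\{x:Ax\ge b\}$ and that $\mathcal K^h(\omega,x)\ne\emptyset$ for all $(\omega,x,h)\in\Omega\times X\times H$. Then, for the system (3)–(4),*

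$$
\operatorname{Proj}_y(\mathcal K_{\rm tight}(\omega,x))=\operatorname{cl}\operatorname{conv}(\mathcal K(\omega,x))\quad\text{for all }(\omega,x)\in\Omega\times X,
$$

*and $\mathcal P\subseteq\mathcal R\subseteq\operatorname{cl}\operatorname{conv}(\mathcal P)$. If every $\mathcal K^h(\omega,x)$ is bounded, both closures can be omitted.*

**Proof.** Fix $x\in X$, and let $A_0x=b_0$ be the rows of $Ax\ge b$ that are active at $x$. The vectors $A_0\xi_2^h-b_0\xi_0^h$ are non-negative by (4) and sum to zero by (3), so each is zero. Since $A_0$ has rank $p$, we get $\xi_2^h=\xi_0^hx$. Conversely, this choice satisfies (4) and $\sum_h\xi_2^h=x$. Substituting it turns (3) into Balas's formulation for the polyhedra $\mathcal K^h(\omega,x)$. This proves the first claim, and $\mathcal P\subseteq\mathcal R$ follows from (1).

Every $(x,y)\in\mathcal R$ is now a limit of points $(x,y')$ with $y'(\omega)\in\operatorname{conv}(\mathcal K(\omega,x))$ for all $\omega$. These points lie in $\operatorname{conv}(\mathcal P)$ by (2). In the bounded case $\operatorname{conv}(\mathcal K(\omega,x))$ is a polytope, so no limit is needed. ∎

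Constraint (4) is absent from the formulation in [4], and it cannot be omitted.

**Example 1.** Take one scenario, $X=\{0,1\}$ with relaxation $[0,1]$, $\mathcal K^1(x)=\{1\}$, and $\mathcal K^2(x)=\{x\}$. At $x=1$ the only feasible value is $y=1$. However, (3) alone admits $y=3/2$, through $(\xi_0^1,\xi_1^1,\xi_2^1)=(\tfrac12,\tfrac12,0)$ and $(\xi_0^2,\xi_1^2,\xi_2^2)=(\tfrac12,1,1)$.

Theorem 1 requires convexification with $x$ held fixed. Convexifying each scenario jointly in $(x,y(\omega))$ is weaker, as is well known [8, 12].

**Example 2.** Let $X=\{0,1,2\}$ and $c=0$, with two equally likely scenarios. The second stage variables are $v\ge0$ and $z\in\{0,1\}$, and the cost is $v$. The first scenario requires $v\ge|x-2z|$, and the second requires $v\ge|x-1|$. At $x=0,1,2$, the optimal second stage costs are $(0,1,0)$ and $(1,0,1)$, respectively. The optimal value of the TSSP is therefore $1/2$.

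In the first scenario, $(x,v,z)=(1,0,\tfrac12)$ is the midpoint of the feasible points $(0,0,0)$ and $(2,0,1)$. Thus every relaxation that is convex in $(x,v,z)$ for each scenario allows expected cost $0$ at $x=1$.

**Remark 3.** In Example 2, $X$ is finite and the second stage is a facial disjunctive program. Algorithms 1 and 2 of [4] take their lower bounds from relaxations of the kind just described. These bounds never exceed $0$, while the upper bounds are at least $1/2$, so the stopping test is never met for a tolerance below $1/2$. The finite convergence statements [4, Theorems 10 and 11] therefore need a further hypothesis, and we do not address them here. Both examples concern the 2015 manuscript [4]; we make no claim about the later paper [5].

## 4. Conclusion

For finitely many scenarios, the convexification theorem of Bansal and Mehrotra follows from identity (2), with no assumption on the feasible sets beyond the theorem's own hypothesis. Once the first stage decision is fixed, no constraint links the scenarios, so their convex combinations can be placed on one common interval and averaged together.
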